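\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[USenglish]{babel}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Farsighted stability with couples\\ and large hospitals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study farsighted stable sets in matching markets with couples when hospitals have many positions and additive preferences. We consider regular markets. Roughly, hospitals have comparable numbers of applicants, and every pair of hospitals that couples may list attracts its share of couples of diverse quality. A regular random market with $m$ hospitals has a singleton farsighted stable set with high probability once capacities exceed a constant times $\log m$, and this order is tight. No capacity is changed, there are no transfers, and all applicants may belong to couples. Such a market may have a stable matching with vanishing probability. When each hospital is listed together with boundedly many others, we also prove a deterministic version in which capacities need not grow with $m$. Finally, if enough hospitals are overdemanded by singles and some couples have short lists, then with high probability no stable matching forms a farsighted stable set.
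\end{abstract}

\noindent\textbf{Keywords}: matching with couples $\cdot$ farsighted stable sets $\cdot$ strict core

\noindent\textbf{JEL classification}: C71 $\cdot$ C78 $\cdot$ D47

\section{Introduction}\label{sec:intro}

In the model of Gale and Shapley (1962), students can always be assigned to hospitals so that no student and hospital wish to leave their assignments for each other. The clearinghouse for American medical residents rests on this result (Roth and Peranson, 1999). The result fails when some students apply as couples and rank pairs of positions (Roth, 1984).

Existence has been recovered in several ways. Klaus and Klijn (2005) restrict the preferences of every couple. Kojima, Pathak and Roth (2013) and Ashlagi, Braverman and Hassidim (2014) study large random markets in which the share of couples vanishes. The latter also show that existence can fail with constant probability when this share is fixed. Nguyen and Vohra (2018) change each capacity by up to two positions. Azevedo and Hatfield (2018) and Che, Kim and Kojima (2019) work with a continuum of students, which yields approximate stability in finite markets.\footnote{See Greinecker and Vocke (2026) for general type spaces and Kaneko and Wooders (1982) for approximate cores. Liu, Wang and Zhang (2023) obtain existence under complementarities in a repeated market with wages. Nicol\`o, Salmaso and Saulle (2026) apply to couples a notion of stability based on rationalizable conjectures.}

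A blocking coalition looks only at its immediate gain. Following Harsanyi (1974) and Chwe (1994), one may instead let agents judge a move by the matching to which it eventually leads. The corresponding solution concept is the farsighted stable set. Atay, Funck, Mauleon and Vannetelbosch (2023) apply it to couples markets with one position per hospital. They prove that the singleton farsighted stable sets are exactly the stable matchings, and they give a market with no farsighted stable set. In their concluding section they state that the results carry over to hospitals with several positions and responsive preferences. If so, farsightedness could never single out a matching in a market that has no stable one. Is this so when hospitals are large?

In this paper, we show that it is not. We assume that hospitals have additive preferences, which are responsive. Our results concern \emph{regular} markets (Definition \ref{def:regular}). In such a market hospitals have comparable numbers of applicants, none can fill its positions with top applicants alone, and couples look for two jobs within geographical areas. Moreover, any two hospitals of an area attract some couples of diverse quality who, failing two jobs, would accept one. These couples may be a small fixed share of the market. The other couples may rank their acceptable options in any way. We obtain the following results.
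\begin{enumerate}[label=(\arabic*)]
\item A regular random market with $m$ hospitals has a singleton farsighted stable set with high probability, provided that capacities exceed a constant times $\log m$ (Theorem \ref{thm:random}). Capacities are respected exactly, and all applicants may belong to couples. The order $\log m$ cannot be improved, and the theorem covers markets in which the probability that a stable matching exists tends to zero.
\item If the regularity conditions hold for the actual applicants, areas are (possibly overlapping) pairs of hospitals, and lists are not too long, then a singleton farsighted stable set always exists once capacities exceed a constant independent of $m$ (Theorem \ref{thm:given}).
\item In the setting of (1), suppose that the diverse couples have short lists and that a fixed share of the hospitals of some area, at least two, are overdemanded by singles. Then, with high probability, every matching that forms a farsighted stable set is blocked by a fixed share of the applicants to that area (Theorem \ref{thm:unstable}). In particular, no stable matching forms a farsighted stable set.
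\end{enumerate}
Singleton farsighted stable sets correspond to the matchings in the strict core (Proposition \ref{prop:core}). Hence (1) and (2) are also existence theorems for the exact strict core of a finite market without transfers. We know of no earlier result of this kind that allows a fixed share of couples with arbitrary rankings. Our assumptions are not comparable with those of Kojima, Pathak and Roth (2013) or Ashlagi, Braverman and Hassidim (2014), whose hospitals are small and need not be additive.

The matching that we construct evaluates the two members of a couple jointly. A hospital hires a student below its own cutoff when the partner is far enough above the cutoff of another hospital, and it receives such favors in return. Weights, found by a fixed point argument, convert one hospital's losses into another's gains. They make every group of hospitals gain from the couples it shares with the rest of the market, so that no group wants to break away. The use of cutoffs follows Azevedo and Leshno (2016), and the use of endogenous weights follows Negishi (1960) and Shapley (1969).

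Section \ref{sec:model} describes the model and Section \ref{sec:farsighted} characterizes singleton farsighted stable sets. Section \ref{sec:large} proves the two existence theorems. Section \ref{sec:popular} shows that farsighted stability conflicts with stability. Section \ref{sec:without} gives examples without stable matchings, and Section \ref{sec:conc} discusses what remains open.

\section{Matching with couples}\label{sec:model}

There is a set $H$ of $m\geq 2$ hospitals and a finite set $C$ of couples of students. An \emph{option} for a couple $c=(s,s')$ is a pair $(h,g)\in (H\cup\{u\})^2$. It sends $s$ to $h$ and $s'$ to $g$, where $u$ stands for unemployment and $h=g$ is allowed. The couple has a strict preference $\succ_c$ over options. An option is \emph{acceptable} if it is preferred to $(u,u)$, and the couple's \emph{list} is its ranking of the acceptable options. A student \emph{applies} to $h$ if some acceptable option sends her there. A \emph{single} is a couple whose acceptable options all leave the second member unemployed; we identify it with its first member.

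Hospital $h$ has $q_h\geq 1$ positions and attaches a \emph{value} $v_h(s)\in[-1,1]$ to each student $s$. It ranks sets $X$ of students by $v_h(X)=\sum_{s\in X}v_h(s)$. We assume that distinct sets have distinct values.

A \emph{matching} $\mu$ gives each couple an option $\mu(c)$, so that the set $\mu(h)$ of students sent to any hospital $h$ has at most $q_h$ members. A pair $(s,h)$ with $s\in\mu(h)$ is a \emph{match}. Its two \emph{parties} are $h$ and the couple of $s$. The agents are the hospitals and the couples. An agent is indifferent between two matchings if and only if it has the same matches in both.

We use the notion of stability of Kojima, Pathak and Roth (2013). Hospital $h$ \emph{accepts} a set $X$ at $\mu$ if $X$ is contained in the most valuable subset of $\mu(h)\cup X$ with at most $q_h$ members. A couple $c$ \emph{blocks} $\mu$ with an option $o\succ_c\mu(c)$ if every hospital in $o$ accepts the students that $o$ sends to it. A matching is \emph{stable} if no couple blocks it and no hospital employs a student of negative value. It is \emph{individually rational} if no agent gains by giving up some of its matches.

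\begin{definition}\label{def:enforce}
A nonempty coalition $T\subseteq H\cup C$ can \emph{enforce} $\mu'$ over $\mu$ if it contains both parties to every match that is created and at least one party to every match that is destroyed.
\end{definition}

With one position per hospital, this is Definition 1 of Atay, Funck, Mauleon and Vannetelbosch (2023).

\section{Farsighted stable sets}\label{sec:farsighted}

\begin{definition}
A matching $\mu$ \emph{indirectly dominates} $\nu$, written $\mu\gg\nu$, if there are matchings $\nu=\mu_0,\ldots,\mu_L=\mu$, with $L\geq1$, and coalitions $T_0,\ldots,T_{L-1}$ such that, for every $k<L$, $T_k$ can enforce $\mu_{k+1}$ over $\mu_k$ and all members of $T_k$ strictly prefer $\mu$ to $\mu_k$.
\end{definition}

\begin{definition}
A set $V$ of matchings is a \emph{farsighted stable set} if no member of $V$ indirectly dominates another, and every matching outside $V$ is indirectly dominated by a member of $V$.
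\end{definition}

A coalition $T$ \emph{improves upon} $\mu$ \emph{via} $\nu$ if $T$ contains both parties to every match of $\nu$, all members of $T$ weakly prefer $\nu$ to $\mu$, and some member strictly prefers $\nu$. The \emph{strict core} is the set of matchings upon which no coalition improves. In such a matching every couple has an acceptable option or $(u,u)$.

The next result adapts a known argument.\footnote{See Diamantoudi and Xue (2003) for hedonic games, Mauleon, Vannetelbosch and Vergote (2011) for many-to-one markets without couples, and Ray and Vohra (2015) for characteristic function games.}

\begin{proposition}\label{prop:core}
The set $\{\mu\}$ is a farsighted stable set if and only if $\mu$ is in the strict core.
\end{proposition}

\begin{proof}
Let $T$ improve upon $\mu$ via $\nu$, so that $\nu\neq\mu$, and suppose that $\mu\gg\nu$. As long as the members of $T$ have their matches in $\nu$, none of them belongs to a moving coalition. By Definition \ref{def:enforce}, none of them then gains or loses a match. By induction they have the same matches in $\mu$ as in $\nu$, a contradiction. Hence $\{\mu\}$ is not a farsighted stable set.

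Conversely, let $\mu$ be in the strict core and start from any $\nu\neq\mu$. As long as some agent has a match and strictly prefers $\mu$ to the current matching, let that agent destroy all its matches. This process ends at a matching $\nu'$ that all its matched agents weakly prefer to $\mu$. These agents do not improve upon $\mu$, so they have the same matches in $\nu'$ as in $\mu$. Thus $\mu$ is obtained from $\nu'$ by adding matches, if any, between agents who are unmatched in $\nu'$. Each party to an added match strictly prefers $\mu$ to being unmatched, since otherwise it would improve upon $\mu$ alone. Together they enforce $\mu$ over $\nu'$. Hence $\mu\gg\nu$.
\end{proof}

With one position per hospital the strict core is the set of stable matchings, and we recover Theorem 1 of Atay, Funck, Mauleon and Vannetelbosch (2023). With two positions, both directions of that theorem fail.\footnote{Blair (1988) and Sotomayor (1999) found a similar gap between pairwise stability and the core in many-to-many markets.}

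\begin{example}\label{ex:small}
Hospitals $h$ and $g$ have two positions each. Couples $(s_1,s_2)$ and $(s_3,s_4)$ list only $(h,g)$. Singles $s_5,s_6$ apply only to $h$, and singles $s_7,s_8$ only to $g$. The values of the applicants are as follows.
\begin{center}
\begin{tabular}{ccccc}
Value & $0.8$ & $0.4$ & $0.2$ & $0.1$\\ \hline
Hospital $h$ & $s_1$ & $s_5$ & $s_6$ & $s_3$\\
Hospital $g$ & $s_4$ & $s_7$ & $s_8$ & $s_2$
\end{tabular}
\end{center}
A single blocks whenever $s_2$ works at $g$ or $s_3$ works at $h$. Hence the only stable matching is the matching $\mu_1$ that employs the four singles. Let $\mu_2$ employ the two couples. Each hospital obtains $0.9$ in $\mu_2$ and $0.6$ in $\mu_1$, so $\{\mu_1\}$ is not a farsighted stable set.

On the other hand, $\{\mu_2\}$ is a farsighted stable set. A coalition improving upon $\mu_2$ must contain a hospital, say $h$. To reach $0.9$, hospital $h$ must employ $s_1$. Then $s_2$ works at $g$, so $g$ is in the coalition and must employ $s_4$. This gives $\mu_2$ again.

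At $\mu_2$, a myopic hospital $h$ would replace $s_3$ by $s_5$. A farsighted one expects that $s_4$ then leaves $g$, that $g$ dismisses $s_2$, and that $s_1$ leaves $h$. At that point both hospitals and both couples gain by restoring $\mu_2$.
\end{example}

In this example each hospital hires a weak student so that the other can hire a strong one. We now organize such an exchange in a whole market.

\section{Markets with large hospitals}\label{sec:large}

Give each hospital $h$ a \emph{weight} $\lambda_h>0$ and a \emph{cutoff} $t_h\geq0$. Define the \emph{surplus} of a student at $h$, and of an option for $c=(s,s')$, by
\[
\sigma_h(s)=\lambda_h\bigl(v_h(s)-t_h\bigr),\qquad \sigma_u(s)=0,\qquad \sigma_c(h,g)=\sigma_h(s)+\sigma_g(s').
\]
Consider any assignment of options to couples. For distinct hospitals $h$ and $g$, let $w_{hg}$ be the sum of $\sigma_h(s)$ over the students $s$ sent to $h$ whose partner is sent to $g$. For $G\subseteq H$, let
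\[
W(G)=\sum_{h\in G}\ \sum_{g\in H\setminus G}w_{hg}.
\]
This is what the hospitals in $G$ gain from the couples they share with the other hospitals. Our first lemma gives a sufficient condition for farsighted stability.

\begin{lemma}\label{lem:cert}
Suppose that a matching $\mu$ satisfies the following conditions for some weights and cutoffs.
\begin{enumerate}[label=(\alph*)]
\item Every hospital with $t_h>0$ is full.
\item For every couple, $\sigma_c(\mu(c))\geq0$. Every option $o\succ_c\mu(c)$ either has negative surplus, or involves all the hospitals in $\mu(c)$ and has smaller surplus than $\mu(c)$.
\item $W(G)\geq0$ for every $G\subseteq H$.
\end{enumerate}
Then $\{\mu\}$ is a farsighted stable set.
\end{lemma}

\begin{proof}
Suppose that $T$ improves upon $\mu$ via $\nu$, and let $G=T\cap H$. Put $r_c=\sigma_c(\mu(c))$ if $\mu(c)$ involves no hospital outside $G$, and $r_c=0$ otherwise. Then $r_c\geq0$.

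We claim that $\sigma_c(\nu(c))\leq r_c$ for all $c$, with strict inequality if $c\in T$ and $\nu(c)\succ_c\mu(c)$. Note that $\nu(c)$ involves no hospital outside $G$. If $c\notin T$, then $\nu(c)=(u,u)$ has surplus zero. If $\nu(c)=\mu(c)$, equality holds. If $\nu(c)\succ_c\mu(c)$, then by (b) either $\sigma_c(\nu(c))<0$, or $\mu(c)$ also involves no hospital outside $G$ and $\sigma_c(\nu(c))<\sigma_c(\mu(c))=r_c$. This proves the claim.

Add up the surpluses of the students employed in $G$, using (a) for $\mu$ and $|\nu(h)|\leq q_h$ for $\nu$:
\begin{align*}
\sum_{h\in G}\lambda_h\bigl(v_h(\mu(h))-t_hq_h\bigr)&=\sum_{c\in C} r_c+W(G),\\
\sum_{h\in G}\lambda_h\bigl(v_h(\nu(h))-t_hq_h\bigr)&\leq\sum_{c\in C}\sigma_c(\nu(c)).
\end{align*}
By the claim and (c), $\sum_{h\in G}\lambda_h\bigl(v_h(\nu(h))-v_h(\mu(h))\bigr)$ is at most zero, and it is negative if a couple in $T$ strictly gains. But every term of this sum is nonnegative. Hence no member of $T$ strictly gains, a contradiction. Proposition \ref{prop:core} completes the proof.
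\end{proof}

We next describe the markets in which these conditions can be met. The \emph{type} of a couple consists of its preference and of the $2m$ values of its members. In a \emph{random market}, $H$, $C$ and the capacities are fixed, and the types are independent across couples. They need not be identically distributed. Given its preference, the values of a couple have a joint density, so ties have probability zero.

For distinct hospitals $h$ and $g$, an \emph{$(h,g)$-couple} is a couple $(s,s')$ whose list begins with $(h,g),(h,u)$. We call $s$ the \emph{leader} and $s'$ the \emph{follower}. We write $|I|$ for the length of an interval $I$.

\begin{definition}\label{def:regular}
Let $0<\eps\leq1/2$ and $0<\delta\leq\eps/8$. A random market is \emph{$(\eps,\delta)$-regular} with \emph{scale} $q>0$ if the following conditions hold.
\begin{enumerate}[label=(\textbf{\roman*})]
\item Every hospital has at least $\eps q$ positions, and its expected number of applicants is at most $q/\eps$.
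\item The expected number of applicants to $h$ whose value at $h$ exceeds $1-\eps$ is at most $q_h/2$.
\item $H$ is covered by \emph{areas}, each a set of at least two hospitals. Two areas share at most one hospital, and an area with more than $1/\eps$ hospitals meets no other area. For distinct hospitals $h$ and $g$, the option $(h,g)$ is never acceptable unless they lie in a common area $A$. In that case the expected number of couples who find it acceptable is at most $q/(\eps|A|)$.
\item For all distinct $h,g$ in an area $A$ and all intervals $I,I'\subseteq[-\eps,1]$ of length at least $\delta$, the expected number of $(h,g)$-couples $(s,s')$ with $v_h(s)\in I$ and $v_g(s')\in I'$ is at least $\eps|I||I'|q/|A|$.
\end{enumerate}
\end{definition}

Condition (iii) allows one national area, separate cities of any size, or a network of bounded degree whose edges are the areas. A list may contain options from many areas, and (iii) does not restrict the options that involve only one hospital. Values may be correlated with preferences, across hospitals and between partners.

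\begin{remark}\label{rem:iid}
The usual large market with full support is regular. Fix $H$ and draw $n$ couples independently from one distribution. Suppose that every list has positive probability, that the conditional densities of the values are bounded above and away from zero on $[-1,1]^{2m}$, and that each capacity is at least a fixed fraction of $n$. Then Definition \ref{def:regular} holds with $q=n$, the single area $H$, some $\eps$ independent of $n$, and every $\delta$.
\end{remark}

For the next two lemmas, fix an $(\eps,\delta)$-regular random market and put
\[
\kappa=\frac{\eps^4}{512},\qquad M=\frac{8}{\kappa\eps},\qquad \beta=\frac{\kappa}{4M}.
\]
Given weights and cutoffs, each couple \emph{demands} its best option with nonnegative surplus, which may be $(u,u)$. Let $d_h$ be the number of students that the demands send to $h$. From now on, $w_{hg}$ and $W(G)$ refer to the demands unless we say otherwise.

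If $h$ and $g$ share no area, then $w_{hg}=0$. If they lie in an area $A$ and all cutoffs belong to $[0,1-\eps/4]$, then
\begin{equation}\label{eq:pair}
\E(w_{hg}+w_{gh})\geq\frac{\kappa q}{|A|}(\lambda_h+\lambda_g)
\qquad\text{and}\qquad
\E w_{hg}\leq\frac{2q}{\eps|A|}\lambda_h .
\end{equation}
Indeed, $w_{hg}+w_{gh}$ is the total surplus of the couples who demand $(h,g)$ or $(g,h)$, and each of these surpluses is nonnegative. An $(h,g)$-couple with $v_h(s),v_g(s')>1-\eps/8$ demands $(h,g)$ with surplus at least $(\lambda_h+\lambda_g)\eps/8$. So the first inequality follows from (iv). The second follows from (iii) and $\sigma_h(s)\leq\lambda_h$.

The next lemma finds weights and cutoffs at which any group of hospitals and its complement split their joint surplus equally. They depend on the distribution of types only.

\begin{lemma}\label{lem:fixed}
For every $\eta>0$ there are weights $\lambda_h>0$ and cutoffs $t_h\in[0,1-\eps/4]$ such that
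\begin{enumerate}[label=(\alph*)]
\item $\E W(G)=\E W(H\setminus G)$ for every $G\subseteq H$;
\item $\E d_h\leq q_h+\eta q$ for every $h$, with equality if $t_h>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_h=\sum_{g\neq h}\E(w_{hg}-w_{gh})$ and $z_h=\E d_h-q_h-\eta q$. Then $\sum_{h\in H}b_h=0$, and more generally $\sum_{h\in G}b_h=\E W(G)-\E W(H\setminus G)$. Put $\ell=M^{-m}/m$, and let $\Delta$ be the set of weight vectors with sum one and all coordinates at least $\ell$.

The functions $b$ and $z$ are continuous on $D=\Delta\times[0,1-\eps/4]^H$. To see this, fix a point of $D$. Almost surely, every option other than $(u,u)$ has nonzero surplus, so the demands are constant near that point. Bounded convergence gives continuity. By Brouwer's theorem, some $(\lambda,t)\in D$ is the point of $D$ nearest to $(\lambda-b,t+z)$. This means that $\lambda$ minimizes $\lambda'\mapsto\sum_h b_h\lambda'_h$ on $\Delta$, and that
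\begin{equation}\label{eq:z}
z_h\geq0\ \text{ if }t_h>0,\qquad z_h\leq0\ \text{ if }t_h<1-\eps/4 .
\end{equation}

We first prove (a). Let $b^*=\min_h b_h$. By the minimizing property, $b_h=b^*$ whenever $\lambda_h>\ell$. Sort the hospitals by decreasing weight. Let $G$ consist of those that come before the first drop by a factor larger than $M$, with $G=H$ if there is no such drop. All weights in $G$ are at least $M^{1-m}/m>\ell$. Therefore
\[
|G|\,b^*=\sum_{h\in G}b_h=\sum_{h\in G}\ \sum_{g\in H\setminus G}\bigl(\E(w_{hg}+w_{gh})-2\E w_{gh}\bigr).
\]
By \eqref{eq:pair}, each term on the right is zero or at least $(\kappa\lambda_h-4\lambda_g/\eps)q/|A|$, which is positive because $\lambda_h>M\lambda_g$. So $b^*\geq0$. As the $b_h$ sum to zero, they all vanish, and (a) follows.

By \eqref{eq:z}, part (b) holds if no cutoff equals $1-\eps/4$. Suppose that $t_h=1-\eps/4$, and let $Y$ be the total surplus at $h$ of the students sent to $h$. A couple whose demand involves no other hospital contributes a nonnegative amount to $Y$. Hence, by (a),
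\[
\E Y\geq \E W(\{h\})=\tfrac12\sum_{g\neq h}\E(w_{hg}+w_{gh})\geq0 .
\]
On the other hand, $\E d_h\geq q_h$ by \eqref{eq:z}. By (ii), the students of value above $1-\eps$ account for at most half of $\E d_h$. Each of them has surplus at most $\lambda_h\eps/4$, and every other student has surplus at most $-3\lambda_h\eps/4$. So $\E Y<0$, a contradiction.
\end{proof}

For an area $A$, let $\bar\lambda_A$ be the average weight in $A$, and let $k_A(G)=\min\{|A\cap G|,|A\setminus G|\}$. Weights in distant areas may be very different. The next lemma shows that they are comparable within an area, and that a group of hospitals has something to lose in every area that it splits.

\begin{lemma}\label{lem:slack}
The weights and cutoffs of Lemma \ref{lem:fixed} satisfy $\bar\lambda_A/M\leq\lambda_h\leq M\bar\lambda_A$ for every area $A$ and every $h\in A$. Moreover, for every $G\subseteq H$,
\[
\E W(G)\geq2\beta q\sum_A\bar\lambda_Ak_A(G).
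\]
\end{lemma}

\begin{proof}
Let $h\in A$. By Lemma \ref{lem:fixed}(a) and \eqref{eq:pair},
\begin{equation}\label{eq:one}
\E W(\{h\})\geq\frac{\kappa q}{2|A|}\sum_{g\in A\setminus\{h\}}(\lambda_h+\lambda_g)\geq\max\Bigl\{\frac{\kappa q\bar\lambda_A}{2},\frac{\kappa q\lambda_h}{4}\Bigr\}.
\end{equation}
By (i), $\E W(\{h\})\leq\lambda_hq/\eps$. Hence $\bar\lambda_A\leq M\lambda_h$.

If $|A|\leq1/\eps$, then $\lambda_h\leq|A|\bar\lambda_A\leq M\bar\lambda_A$. Otherwise $A$ is the only area containing $h$. Then Lemma \ref{lem:fixed}(a) and \eqref{eq:pair} give $\E W(\{h\})=\sum_{g\in A\setminus\{h\}}\E w_{gh}\leq2q\bar\lambda_A/\eps$, and \eqref{eq:one} again yields $\lambda_h\leq M\bar\lambda_A$.

Finally, two hospitals share at most one area, so
\[
\E W(G)=\frac12\sum_{h\in G}\ \sum_{g\in H\setminus G}\E(w_{hg}+w_{gh})\geq\frac{\kappa q}{M}\sum_A\bar\lambda_A\frac{|A\cap G|\,|A\setminus G|}{|A|}.
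\]
The last fraction is at least $k_A(G)/2$.
\end{proof}

We use two standard tail bounds (see Boucheron, Lugosi and Massart, 2013, Chapter 2). First, let $X$ be a sum of independent variables bounded by $B$ in absolute value, and let the expected number of nonzero summands be at most $N$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\bigl(|X-\E X|\geq\theta BN\bigr)\leq2e^{-\theta^2N/4}\qquad\text{for }0<\theta\leq1 .
\end{equation}
Second, if $X$ is a sum of independent indicators, Chernoff's bound gives
\begin{equation}\label{eq:chern}
\Pr(X\leq\E X/2)\leq e^{-\E X/8}.
\end{equation}

We can now prove our main result. The remaining difficulty is that realized demand does not equal capacity, while Lemma \ref{lem:cert} tolerates no error. This is why Lemma \ref{lem:fixed} creates a small excess demand. We remove it by turning away followers who are just below the cutoff.

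\begin{theorem}\label{thm:random}
For every $\eps\in(0,1/2]$ there are $\delta,\gamma,K>0$ with the following property. Every $(\eps,\delta)$-regular random market with $m$ hospitals and scale $q\geq K\log m$ has a singleton farsighted stable set, and hence a nonempty strict core, with probability at least $1-e^{-\gamma q}$.
\end{theorem}

\begin{proof}
Put $\delta=\beta\eps/(4M^3)$ and $\eta=\eps^2\delta^2/64$. Take the weights and cutoffs of Lemma \ref{lem:fixed}. Call a couple $(s,s')$ \emph{flexible at $g$} if, for some $h$, it is an $(h,g)$-couple with
\[
t_h+M^2\delta<v_h(s)<t_h+2M^2\delta\qquad\text{and}\qquad t_g-\delta<v_g(s')<t_g .
\]
Let $A$ be the area containing $h$ and $g$. Lemma \ref{lem:slack} gives $\lambda_g\leq M^2\lambda_h$ and $\lambda_h\leq M\bar\lambda_A$, so
\begin{equation}\label{eq:flex}
0<-\sigma_g(s')<\sigma_h(s)<2M^3\delta\bar\lambda_A .
\end{equation}
Thus a flexible couple demands $(h,g)$, and its second choice $(h,u)$ has a larger surplus. Both intervals above lie in $[-\eps,1]$. Summing (iv) over the other hospitals of one area containing $g$, we see that the expected number of couples flexible at $g$ is at least $\eps\delta^2q/2\geq4\eta q$.

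Let $W_A(G)=\sum_{h\in A\cap G}\sum_{g\in A\setminus G}w_{hg}$, so that $W(G)=\sum_AW_A(G)$. Consider the following events.
\begin{enumerate}[label=(E\arabic*)]
\item $|d_h-\E d_h|\leq\eta q$ for every hospital $h$.
\item At least $2\eta q$ couples are flexible at each hospital.
\item $W_A(G)\geq\E W_A(G)-\beta q\bar\lambda_Ak_A(G)$ for every area $A$ and every $G\subseteq H$.
\end{enumerate}

\emph{Step 1: the events are likely.} For (E1) at a given hospital, apply \eqref{eq:bern} with $B=2$, $N=q/\eps$ and $\theta=\eta\eps/2$. For (E2), apply \eqref{eq:chern}. The inequality in (E3) depends only on $A$ and $A\cap G$, and it is trivial if $k=k_A(G)$ is zero. A couple contributes to $W_A(G)$ only if one of its members applies to the smaller of the sets $A\cap G$ and $A\setminus G$. So for $k\geq1$ we may apply \eqref{eq:bern} with $B=2M\bar\lambda_A$, $N=kq/\eps$ and $\theta=\beta\eps/(2M)$.

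Hence there is $\gamma>0$, depending only on $\eps$, such that (E1) or (E2) fails at a given hospital with probability at most $3e^{-2\gamma q}$, and a given inequality in (E3) fails with probability at most $2e^{-2\gamma qk}$. There are at most $m^2$ areas, and so at most $2m^{k+2}\leq m^{4k}$ inequalities with a given $k\geq1$. The total probability of failure is at most
\[
3me^{-2\gamma q}+2\sum_{k\geq1}\bigl(m^4e^{-2\gamma q}\bigr)^k,
\]
which is below $e^{-\gamma q}$ if $q\geq K\log m$ and $K$ is large enough.

\emph{Step 2: the matching.} Suppose that (E1)--(E3) hold. By Lemma \ref{lem:fixed}(b) and (E1), $d_g\leq q_g+2\eta q$ for all $g$, and $d_g\geq q_g$ if $t_g>0$. For each $g$ with $d_g>q_g$, use (E2) to choose $d_g-q_g$ couples flexible at $g$, and move them to their second choice. Give every other couple its demand. Each move frees one position at $g$ and changes nothing at the other hospitals. The result is a matching $\mu$ that satisfies condition (a) of Lemma \ref{lem:cert}.

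Condition (b) holds as well. If a couple receives its demand, all its better options have negative surplus. If it was moved to $(h,u)$, its surplus is positive, and its only better option $(h,g)$ involves $h$ and has a smaller surplus.

\emph{Step 3: no group of hospitals breaks away.} Fix $G$ and $A$. By (i) and (E1), $d_h\leq2q/\eps$ for all $h$. Hence at most $2qk_A(G)/\eps$ couples contribute to $W_A(G)$. A move replaces the contribution of a couple by zero. By \eqref{eq:flex}, the moves together lower $W_A(G)$ by at most
\[
\frac{2qk_A(G)}{\eps}\cdot2M^3\delta\bar\lambda_A=\beta q\bar\lambda_Ak_A(G).
\]
By (E3), the value of $W(G)$ at $\mu$ is therefore at least $\E W(G)-2\beta q\sum_A\bar\lambda_Ak_A(G)$. This is nonnegative by Lemma \ref{lem:slack}. So condition (c) holds, and $\{\mu\}$ is a farsighted stable set.
\end{proof}

\begin{remark}
The matching $\mu$ need not be individually rational. For instance, a hospital may employ a follower of negative value. Negative values are not essential, however. Replace (iv) by the following condition: for all distinct $h,g$ in an area $A$ and all intervals $I,I',I''\subseteq[0,1]$ of length at least $\delta$, the expected number of couples whose list begins with $(g,h),(h,u)$ and for whom $(v_g(s),v_h(s'),v_h(s))\in I\times I'\times I''$ is at least $\eps|I||I'||I''|q/|A|$.

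Then \eqref{eq:pair} still holds (take $I''=[0,1]$). Call such a couple flexible at $g$ if its three values lie in $(t_g,t_g+\delta)$, $(t_h,t_h+\delta)$ and $(1-\eps/8,1)$. The expected number of these couples is at least $4\eta q$. Their first choice has surplus in $(0,2M\delta\bar\lambda_A)$, and their second choice has a larger surplus, at least $\eps\bar\lambda_A/(8M)$. A move frees one position at $g$, keeps the number of students at $h$, and lowers $W_A(G)$ by at most $M\delta\bar\lambda_A$. So the proof of Theorem \ref{thm:random} goes through. If all values are positive and no couple gains by giving up one job of an acceptable option, the resulting matching is individually rational.
\end{remark}

When the areas are pairs of hospitals, we can dispense with randomness and with the factor $\log m$. We use the Lov\'asz local lemma (see Alon and Spencer, 2016, Chapter 5). Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $r$ of the others. If $ep(r+1)\leq1$, then with positive probability none of them occurs.

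\begin{theorem}\label{thm:given}
For every $\eps\in(0,1/2]$ there are $\delta,K>0$ with the following property. Let a given couples market satisfy (i)--(iv) with actual numbers in place of expected numbers and with scale $q\geq K$. If every area has two hospitals and no couple applies to more than $q$ hospitals, then the market has a singleton farsighted stable set.
\end{theorem}

\begin{proof}
Let $2\delta$ and $\gamma$ be the constants that the proof of Theorem \ref{thm:random} associates with $\eps/4$. Replace each value, independently, by a uniform draw from the points of $[-1,1]$ within distance $\tau$ of it. Choose $\tau<\delta/2$ so small that no hospital's ranking of sets can change. Then every draw has the same farsighted stable sets as the given market.

This random market is $(\eps/4,2\delta)$-regular. Conditions (i)--(iii) are immediate, and (iv) follows by applying the hypothesis to the middle halves of $I$ and $I'$. By Steps 2 and 3 above, it suffices to show that (E1)--(E3) hold with positive probability.

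Let $F_h$ be the event that (E1) or (E2) fails at $h$, or that (E3) fails for some area $A$ with $A\cap G=\{h\}$. By (i) and (iv), $h$ lies in at most $q/\eps$ areas. So Step 1 gives $\Pr(F_h)\leq(3+2q/\eps)e^{-2\gamma q}$. The event $F_h$ depends only on the types of the at most $q/\eps$ couples with a member who applies to $h$. Each of these couples applies to at most $q$ hospitals. Hence $F_h$ is mutually independent of all but at most $q^2/\eps$ of the other events. The local lemma applies once $q$ exceeds a constant that depends only on $\eps$.
\end{proof}

\section{Markets with popular hospitals}\label{sec:popular}

The matching of Theorem \ref{thm:random} may reject a single and hire a weaker student with a strong partner. We now show that, when positions are scarce, such violations of stability cannot be avoided.

In a regular random market, consider the singles who rank hospital $h$ first. We call $h$ \emph{popular} if the expected number of them with value at least $\eps$ at $h$ is at least $q_h+\eps q$, and the expected number with value in $I$ is at least $\eps|I|q$ for every interval $I\subseteq[0,1]$ of length at least $\delta$. An area $A$ is \emph{congested} if it contains at least $\max\{2,\eps|A|\}$ popular hospitals. We say that the market has \emph{short lists} if (iv) holds when we count only the $(h,g)$-couples with no third acceptable option. For instance, the market of Remark \ref{rem:iid} has short lists, and its area is congested if two capacities are small enough fractions of $n$ and $\eps$ is small.

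\begin{theorem}\label{thm:unstable}
For every $\eps\in(0,1/2]$ there are $\gamma,K>0$ such that the following holds with probability at least $1-e^{-\gamma q}$ in every $(\eps,\delta)$-regular random market with short lists and scale $q\geq K\log m$. If $\{\mu\}$ is a farsighted stable set and $A$ is a congested area, then at least $\gamma q|A|$ singles block $\mu$ with a hospital in $A$. The same is true if each capacity is changed by at most $\eps q/4$ after the types are drawn.
\end{theorem}

\begin{proof}
Put $\rho=\eps/6\geq\delta$. A \emph{level} is a multiple of $\rho$ in $[\eps,1-\eps]$. Consider the following events.
\begin{enumerate}[label=(F\arabic*)]
\item Every hospital $h$ has fewer than $q_h-\eps q/4$ applicants of value above $1-\eps$.
\item Every popular hospital $h$ is ranked first by at least $q_h+\eps q/2$ singles of value at least $\eps$ and, for every level $a$, by at least $\eps\rho q/2$ singles with value in $(a+\rho,a+2\rho)$.
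\item Let $h_1,\ldots,h_k$ be distinct popular hospitals of a congested area, forming more than half of its popular hospitals, and let $a_1,\ldots,a_k$ be any levels. Then for some $i>j$ there is a couple $(s,s')$ whose whole list is $(h_i,h_j),(h_i,u)$ and for whom
\[
a_i-\rho<v_{h_i}(s)<a_i,\qquad a_j+5\rho<v_{h_j}(s')<a_j+6\rho .
\]
\end{enumerate}
By (i), (ii), \eqref{eq:bern} and \eqref{eq:chern}, each of the at most $m(2+1/\rho)$ requirements in (F1) and (F2) fails with probability at most $2e^{-\gamma'q}$, where $\gamma'>0$ depends only on $\eps$. In (F3) we have $k\geq2$ and $k>\eps|A|/2$, where $A$ is the area. For given hospitals and levels, the expected number of suitable couples is at least $\binom k2\eps\rho^2q/|A|\geq k\eps^2\rho^2q/8$. By independence, there is none with probability at most $\exp(-k\eps^2\rho^2q/8)$. There are at most $(m/\rho)^k$ choices with a given $k$. Hence all three events hold with probability at least $1-e^{-\gamma q}$, for suitable $\gamma\leq\eps^2\rho/8$ and $K$. We also take $K$ so large that $\eps\rho q/4\geq2$.

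Suppose that the events hold. Fix capacities within $\eps q/4$ of the original ones, and let $\mu$ be in the strict core for these capacities. Let $x_h$ be the lowest value of a student in $\mu(h)$ if $h$ is full, and $x_h=0$ otherwise. Only applicants are employed, so $x_h\leq1-\eps$ by (F1). A single who ranks $h$ first and has value above $\max\{x_h,0\}$ either works at $h$ or blocks $\mu$ with $h$.

Call a popular hospital $h$ \emph{quiet} if fewer than $\eps\rho q/4$ of the singles who rank it first block $\mu$ with it. Let $h$ be quiet. Then $x_h\geq\eps$, since otherwise (F2) gives at least $\eps q/4$ blocking singles. Let $a_h$ be the level with $a_h\leq x_h<a_h+\rho$. By (F2) again, $h$ employs at least two singles of value below $a_h+2\rho$.

Suppose that more than half of the popular hospitals of a congested area $A$ are quiet. Among them, draw an arc from $h$ to $g$ if some couple has the whole list $(h,g),(h,u)$, a leader with value in $(a_h-\rho,a_h)$ at $h$, and a follower with value in $(a_g+5\rho,a_g+6\rho)$ at $g$. By (F3), every ordering of these hospitals has a backward arc. Hence there is a directed cycle. Choose one couple for each of its arcs. These couples receive $(u,u)$ in $\mu$, because both of their acceptable options send the leader to a hospital $h$ at which her value is below $x_h$.

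Now give these couples their first choices, and let every hospital $h$ on the cycle dismiss two singles of value below $a_h+2\rho$. The hospital loses less than $2a_h+4\rho$. It gains one leader and one follower, who are worth more than $(a_h-\rho)+(a_h+5\rho)=2a_h+4\rho$. So the coalition of all agents other than the dismissed singles improves upon $\mu$, a contradiction.

Thus at least $\eps|A|/2$ popular hospitals of $A$ are not quiet. Different hospitals are ranked first by different singles, so at least $\eps^2\rho q|A|/8$ singles block $\mu$ with a hospital in $A$.
\end{proof}

If the market in Theorem \ref{thm:unstable} has a congested area, then with high probability no stable matching forms a farsighted stable set. The same holds for the near-feasible stable matchings of Nguyen and Vohra (2018) under their modified capacities.

\section{Markets without stable matchings}\label{sec:without}

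We give two examples, both built on the market of Roth (2008) with one couple and one single. In both, the areas are $m/2$ disjoint pairs of hospitals and every capacity equals $q$, a multiple of $10$. Each area $\{h,g\}$ has $q/10$ \emph{background} couples. Each of them has the list $(h,g),(h,u)$, the list $(g,h),(g,u)$ or the empty list, with probability $1/3$ each, and has independent uniform values on $[-1,1]$. With the further applicants described below, both markets are $(1/60,\delta)$-regular with scale $q$, for every $\delta$.

The first example shows that our existence theorems do not rest on the existence of a stable matching.

\begin{example}\label{ex:nostable}
Add to each area $q$ \emph{marginal} couples and $q$ \emph{marginal} singles. Their values are drawn in an interval $(1/2-\tau,1/2)$ with $0<\tau<1/2$, so that the rankings are as follows.
\begin{center}
\begin{tabular}{cc}
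\multicolumn{2}{c}{Hospitals}\\ \hline
$h$ & $g$\\ \hline
members of couples & singles\\
singles & members of couples
\end{tabular}
\qquad
\begin{tabular}{cc}
\multicolumn{2}{c}{Applicants}\\ \hline
couples & singles\\ \hline
$(h,g)$ & $(h,u)$\\
 & $(g,u)$
\end{tabular}
\end{center}
Fix an area. Take $\tau$ so small that, with probability at least $39/40$, none of its background students has a value in $[1/2-\tau,1/2]$, and suppose that this is the case. Call a background applicant \emph{high} if her value at the hospital to which she applies exceeds $1/2$, and \emph{low} otherwise. Consider a stable matching, and let $x$ be the number of marginal couples that it employs in the area.

First, $x>0$. Otherwise $h$ accepts the first member of a marginal couple, so $g$ must refuse the second. Then $g$ employs at least $9q/10$ marginal singles, $h$ has a vacancy, and one of these singles blocks.

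Since $x>0$, hospital $g$ accepts any marginal single, so all $q$ of them are employed. They do not fit in one hospital, so each hospital employs some, and $x<q$. A marginal single at $g$ does not block, so $h$ is full and employs no low student. An unemployed marginal couple does not block although $h$ accepts its first member, so $g$ is also full and employs no low student. Finally, both hospitals accept any high student.

The number $N$ of employed background students is therefore the number of high leaders plus the number of background couples with two high members. Counting positions gives $2x+q+N=2q$, so $N$ is even. But each background couple independently contributes an odd amount to this count with probability $\frac23\cdot\frac14\cdot\frac34=\frac18$. Hence the count is even with probability at most $7/8$, and the area has a stable matching with probability at most $7/8+1/40=9/10$.

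The areas are independent, so the market has a stable matching with probability at most $(9/10)^{m/2}$. If $m\to\infty$ and $q\geq K\log m$, this probability tends to zero, while the probability of a singleton farsighted stable set tends to one. Moreover, for $m=2$, any fixed $\delta$ and large $q$, the law of large numbers shows that with probability close to one the realized market satisfies (i)--(iv) with $\eps=1/120$. So Theorem \ref{thm:given} also covers markets without stable matchings.
\end{example}

The second example shows that the order $\log m$ in Theorem \ref{thm:random} is needed.

\begin{example}\label{ex:tight}
Add to each area only one marginal couple and one marginal single, with the rankings of Example \ref{ex:nostable}. Give each hospital $q-1$ \emph{local} singles, who apply only there and have values in $(0.6,0.7)$. Suppose that all background couples of some area $\{h,g\}$ have empty lists. We show that the strict core is empty.

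Let $\mu$ be in the strict core. If a local single of $h$ or $g$ were unemployed, her hospital could hire her for a vacant position or in place of the marginal single. All agents but the marginal single would then improve upon $\mu$. So all these local singles are employed, and each hospital has one position left. If the marginal couple holds these two positions, then $g$ and the marginal single improve upon $\mu$. If the marginal single works at $g$, then she and $h$ improve upon $\mu$. In the remaining cases $h$, $g$ and the marginal couple do so. Each of these coalitions is understood to include the local singles of its hospitals. This is a contradiction.

All background lists of a given area are empty with probability $3^{-q/10}$, independently across areas. If $q\leq\log m$ (natural logarithm), this is at least $m^{-0.11}$. Hence, as $m\to\infty$, with probability tending to one there is no singleton farsighted stable set.
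\end{example}

\section{Concluding Remarks}\label{sec:conc}

With one position per hospital, a matching forms a farsighted stable set exactly when it is stable. With large additive hospitals the two requirements separate. Regular markets have singleton farsighted stable sets with high probability, even when stable matchings are unlikely to exist. With short lists and a congested area, the matchings that form these sets are blocked by many applicants. Both findings come from the fact that couples make hospitals depend on each other. A hospital that dismisses a weak partner may lose the strong students whose partners work elsewhere.

Several questions remain open. We have not optimized the constants, and those given by our proofs are far too large to apply to existing clearinghouses. Lemma \ref{lem:cert} relies on additivity, and we do not know which other responsive preferences allow a similar result. Theorem \ref{thm:unstable} and Example \ref{ex:tight} concern singleton sets only, so they leave room for larger farsighted stable sets. Finally, the exchange that we construct requires hospitals to forgo immediate gains. It would be useful to know how much of it survives when some hospitals are myopic.

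\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Alon, N. and J. Spencer (2016). \emph{The Probabilistic Method}, 4th edition. Wiley.
\item Ashlagi, I., M. Braverman and A. Hassidim (2014). Stability in large matching markets with complementarities. \emph{Operations Research} 62, 713--732.
\item Atay, A., S. Funck, A. Mauleon and V. Vannetelbosch (2023). Matching markets with farsighted couples. arXiv:2304.12276. Published in \emph{Social Choice and Welfare} 64 (2025), 465--481. We refer to the version of April 2023.
\item Azevedo, E. and J. Hatfield (2018). Existence of equilibrium in large matching markets with complementarities. Working paper.
\item Azevedo, E. and J. Leshno (2016). A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy} 124, 1235--1268.
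\item Blair, C. (1988). The lattice structure of the set of stable matchings with multiple partners. \emph{Mathematics of Operations Research} 13, 619--628.
\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Che, Y.-K., J. Kim and F. Kojima (2019). Stable matching in large economies. \emph{Econometrica} 87, 65--110.
\item Chwe, M. (1994). Farsighted coalitional stability. \emph{Journal of Economic Theory} 63, 299--325.
\item Diamantoudi, E. and L. Xue (2003). Farsighted stability in hedonic games. \emph{Social Choice and Welfare} 21, 39--61.
\item Gale, D. and L. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.
\item Greinecker, M. and K. Vocke (2026). Many-to-many stable matching in large economies. arXiv:2604.26902.
\item Harsanyi, J. (1974). An equilibrium-point interpretation of stable sets and a proposed alternative definition. \emph{Management Science} 20, 1472--1495.
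\item Kaneko, M. and M. Wooders (1982). Cores of partitioning games. \emph{Mathematical Social Sciences} 3, 313--327.
\item Klaus, B. and F. Klijn (2005). Stable matchings and preferences of couples. \emph{Journal of Economic Theory} 121, 75--106.
\item Kojima, F., P. Pathak and A. Roth (2013). Matching with couples: stability and incentives in large markets. \emph{Quarterly Journal of Economics} 128, 1585--1632.
\item Liu, C., Z. Wang and H. Zhang (2023). Self-enforced job matching. Working paper.
\item Mauleon, A., V. Vannetelbosch and W. Vergote (2011). Von Neumann--Morgenstern farsightedly stable sets in two-sided matching. \emph{Theoretical Economics} 6, 499--521.
\item Negishi, T. (1960). Welfare economics and existence of an equilibrium for a competitive economy. \emph{Metroeconomica} 12, 92--97.
\item Nguyen, T. and R. Vohra (2018). Near-feasible stable matchings with couples. \emph{American Economic Review} 108, 3154--3169.
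\item Nicol\`o, A., P. Salmaso and R. Saulle (2026). Rationalizable behavior in matching with externalities. arXiv:2606.28028.
\item Ray, D. and R. Vohra (2015). The farsighted stable set. \emph{Econometrica} 83, 977--1011.
\item Roth, A. (1984). The evolution of the labor market for medical interns and residents: a case study in game theory. \emph{Journal of Political Economy} 92, 991--1016.
\item Roth, A. (2008). Deferred acceptance algorithms: history, theory, practice, and open questions. \emph{International Journal of Game Theory} 36, 537--569.
\item Roth, A. and E. Peranson (1999). The redesign of the matching market for American physicians. \emph{American Economic Review} 89, 748--780.
\item Shapley, L. (1969). Utility comparison and the theory of games. In \emph{La D\'ecision}, 251--263. CNRS, Paris.
\item Sotomayor, M. (1999). Three remarks on the many-to-many stable matching problem. \emph{Mathematical Social Sciences} 38, 55--70.
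\end{list}
\endgroup

\end{document}
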